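# A Short Correctness Proof for Abstract EZCSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint answer set solvers combine backtracking search over a logic program with calls to a constraint solver. Balduccini and Lierler (2017) modeled the solver EZCSP by a transition system with learning and restarts, and proved that its restart-safe runs terminate with correct answers. Their proof, like the standard proofs for such systems, constructs a lexicographic order for termination and an inductive invariant for soundness. We give a self-contained proof that constructs neither. Both properties follow from one observation: unless the search restarts, it has only one way to abandon a given prefix of its assignment. The proof covers every program except the one consisting of the single rule $\bot\leftarrow$, for which the theorem is false.

## 1 Introduction

Constraint answer set programming extends logic programs with atoms that stand for constraints. Its solvers interleave guessing, propagation, constraint solving, learning and restarts. Nieuwenhuis et al. (2006) showed how to describe procedures of this kind by graphs whose paths are the possible runs. Balduccini and Lierler (2017) defined such a graph, $\mathrm{EZ}_{\mathcal P}$, for the solver EZCSP and a program $\mathcal P$. Their main theorem (Theorem 3 in their paper) says that a search in this graph terminates provided that it learns something permanent before each restart. It also says that the search ends with an answer set of $\mathcal P$ or correctly reports that there is none.

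The published proof has four ingredients:

- three propositions on entailment;
- a lexicographic order on assignments, nested in an order on states;
- a construction that contracts parts of a path to remove restarts;
- an invariant relating each literal to the decisions before it, proved by induction along paths.

The contributions of this note are the following.

1. We replace the orders, the contraction and the invariant by one short proposition about prefixes. Termination follows by applying it to a *shortest* assignment on a cycle. Soundness follows by applying it just after the *last* assignment that agrees with a given answer set. The entailment propositions are not needed.
2. We obtain all three parts of the theorem, for all nine transition rules, from the definitions alone. The only program excluded is $\{\bot\leftarrow\}$, which has no atoms and is a counterexample to the statement as printed.

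Section 2 reviews programs and their semantics. Section 3 defines the graph and proves the theorem. Section 4 compares the argument with earlier ones, and Section 5 concludes. The definitions in Sections 2 and 3.1, and those preceding Theorem 1, are due to Balduccini and Lierler or taken from their account.

## 2 Preliminaries

### 2.1 Regular Programs

A *regular program* $\Pi$ consists of finitely many rules

$$a_0\leftarrow a_1,\dots,a_k,\ \mathit{not}\ a_{k+1},\dots,\mathit{not}\ a_m,\ \mathit{not\ not}\ a_{m+1},\dots,\mathit{not\ not}\ a_n. \tag{1}$$

Here $a_1,\dots,a_n$ are atoms, and each of the three groups in the body is treated as a set. The head $a_0$ is an atom or $\bot$. In the latter case the rule is a *denial*. We write $\mathit{At}(\Pi)$ for the set of atoms of $\Pi$. All literals and denials below are over $\mathit{At}(\Pi)$, so there are finitely many of them. The complement of a literal $l$ is $\overline l$.

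An *interpretation* $X$ is a set of literals containing exactly one of $a$ and $\neg a$ for each atom $a$. The set of its positive literals is $X^+$. The *body literals* of (1) are $a_1,\dots,a_k,\neg a_{k+1},\dots,\neg a_m,a_{m+1},\dots,a_n$. We say that $X$ (or $X^+$) *violates* a rule if $X$ contains all its body literals but not its head, and *satisfies* it otherwise.

The *reduct* of $\Pi$ with respect to $X^+$ has the rule $a_0\leftarrow a_1,\dots,a_k$ for each rule (1) of $\Pi$ whose body literals all lie in $X$. The set $X^+$ is an *answer set* of $\Pi$ if it is a minimal set of atoms satisfying this reduct.

A denial that $X$ satisfies adds nothing to the reduct. A denial that $X$ violates adds a rule that $X^+$ violates. This proves the following known fact (Lifschitz et al. 1999, Proposition 2): for a set $\Gamma$ of denials,

$$X^+\text{ is an answer set of }\Pi\cup\Gamma\iff X^+\text{ is an answer set of }\Pi\text{ and }X\text{ satisfies }\Gamma. \tag{2}$$

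### 2.2 Logic Programs with Constraint Atoms

A *CA program* $\mathcal P=\langle\Pi,\mathcal C,\gamma,D\rangle$ consists of a regular program $\Pi$, a set $\mathcal C\subseteq\mathit{At}(\Pi)$ of atoms occurring in no head, and a map $\gamma$ from $\mathcal C$ to constraints over a domain $D$. The program $\Pi[\mathcal C]$ is $\Pi$ together with the rules $c\leftarrow\mathit{not\ not}\ c$ for $c\in\mathcal C$.

Let $M$ be a consistent set of literals. The constraint satisfaction problem $K_{\mathcal P,M}$ contains, for each $c\in\mathcal C$, the constraint $\gamma(c)$ if $c\in M$ and the complement of $\gamma(c)$ if $\neg c\in M$. An interpretation $X$ is an *answer set* of $\mathcal P$ when

- **(a1)** $X^+$ is an answer set of $\Pi[\mathcal C]$, and
- **(a2)** $K_{\mathcal P,X}$ has a solution.

For a set $\Gamma$ of denials, $\mathcal P[\Gamma]$ is $\mathcal P$ with $\Pi$ replaced by $\Pi\cup\Gamma$.

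The program $\mathcal P$ *entails* a denial if all answer sets of $\mathcal P$ satisfy it. (Balduccini and Lierler divide these denials into asp-entailed and cp-entailed ones, but the graph depends only on the union of the two classes.) The program *asp-entails* a literal $l$ *with respect to* $M$ if $l$ belongs to every interpretation that contains $M$ and satisfies (a1).

**Example 1.** Let $\Pi$ consist of the denial $\bot\leftarrow\mathit{not}\ p,\mathit{not}\ q$. Let $\mathcal C=\{p,q\}$, where $p$ and $q$ stand for $x<3$ and $x<5$ over the integers. The interpretation $\{\neg p,\neg q\}$ fails (a1), and $\{p,\neg q\}$ fails (a2). The answer sets are $\{p,q\}$ and $\{\neg p,q\}$.

## 3 The EZCSP Solver

### 3.1 Abstract EZCSP

Consider sequences of distinct entries, each a literal or $\bot$, in which some literals carry the mark $\Delta$. The marked literals are *decisions*. Such a sequence is *consistent* if it contains neither $\bot$ nor a complementary pair. A literal $l$ is *unassigned* by it if neither $l$ nor $\overline l$ occurs in it.

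The sequence is a *record* if every proper prefix is consistent and every decision is unassigned by the entries before it. When a record is used as a set, order and marks are ignored.

A *state* is either *Failstate* or a triple $M\Vert\Gamma\Vert\Lambda$, where $M$ is a record and $\Gamma,\Lambda$ are sets of denials entailed by $\mathcal P$. There are finitely many states, and they are the nodes of $\mathrm{EZ}_{\mathcal P}$. No edge leaves *Failstate*. The edges leaving $M\Vert\Gamma\Vert\Lambda$ are as follows.

| Rule | Target | Condition |
|---|---|---|
| *Decide* | $M\,l^\Delta\Vert\Gamma\Vert\Lambda$ | $M$ is consistent and $l$ is unassigned by $M$ |
| *Fail* | *Failstate* | $M$ is inconsistent and has no decision |
| *Backtrack* | $A\,\overline l\Vert\Gamma\Vert\Lambda$ | $M=A\,l^\Delta B$ is inconsistent and $B$ has no decision |
| *ASP-Propagate* | $M\,l\Vert\Gamma\Vert\Lambda$ | $\mathcal P[\Gamma\cup\Lambda]$ asp-entails $l$ with respect to $M$ |
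| *CP-Propagate* | $M\,\bot\Vert\Gamma\Vert\Lambda$ | $K_{\mathcal P,M}$ has no solution |
| *Learn* | $M\Vert\Gamma\cup\{R\}\Vert\Lambda$ | $\mathcal P[\Gamma\cup\Lambda]$ entails the denial $R\notin\Gamma\cup\Lambda$ |
| *Learn*$^t$ | $M\Vert\Gamma\Vert\Lambda\cup\{R\}$ | as for *Learn* |
| *Restart* | $\emptyset\Vert\Gamma\Vert\Lambda$ | $M\neq\emptyset$ |
| *Restart*$^t$ | $\emptyset\Vert\Gamma\Vert\emptyset$ | $M\neq\emptyset$ |

A rule applies only if its target is a state, so only consistent records can be extended. The first five rules are *basic*. An edge given by either of the last two is a *restart*. Paths may repeat states, and a *cycle* is a path with at least one edge that ends where it starts.

**Example 2.** For the program of Example 1, the following is a path. We omit $\Gamma$ and $\Lambda$, which stay empty.

$$\emptyset\ \xrightarrow{\textit{Decide}}\ \neg q^\Delta\ \xrightarrow{\textit{ASP-Propagate}}\ \neg q^\Delta\,p\ \xrightarrow{\textit{CP-Propagate}}\ \neg q^\Delta\,p\,\bot\ \xrightarrow{\textit{Backtrack}}\ q\ \xrightarrow{\textit{Decide}}\ q\,p^\Delta.$$

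### 3.2 Transition Rules and Prefixes

Define the *exit* of a record $N$ by

$$N^*=\begin{cases}A\,\overline l&\text{if }N=A\,l^\Delta B\text{ and }B\text{ has no decision},\\ \textit{Failstate}&\text{if }N\text{ has no decision}.\end{cases}$$

In the first case $N^*$ is a record, and it is no longer than $N$. Together, *Backtrack* and *Fail* say that an inconsistent record may be replaced by its exit.

A state *begins with* $N$ if it has a record with prefix $N$, marks included. In particular, *Failstate* begins with nothing. An edge *leads to* a record if its target has that record.

**Proposition 1.** *If a path goes from a state that begins with $N$ to a state that does not, then one of its edges is a restart or leads to $N^*$.*

*Proof.* Take the first edge whose target does not begin with $N$, and let $NB$ be the record at its source. Deciding, propagating and learning preserve prefixes. So this edge, unless it is a restart, leads to $(NB)^*$. If $B$ had a decision, $N$ would be a prefix of $(NB)^*$. Hence $B$ has none, and $(NB)^*=N^*$. ∎

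In Example 2, the prefix $\neg q^\Delta$ persists until the path reaches its exit $q$.

### 3.3 Formal Properties of $\mathrm{EZ}_{\mathcal P}$

The *initial* state is $\emptyset\Vert\emptyset\Vert\emptyset$. A state is *semi-terminal* if no basic rule applies to it. A path is *restart-safe* if each restart on it is preceded by a *Learn* edge, with no other restart between the two. A restart-safe path is *maximal* if it starts at the initial state and is not a proper subpath of a restart-safe path.

**Theorem 1** (Balduccini and Lierler 2017, Theorem 3). *Let $\mathcal P=\langle\Pi,\mathcal C,\gamma,D\rangle$ be a CA program with $\Pi\neq\{\bot\leftarrow\}$. The following hold in $\mathrm{EZ}_{\mathcal P}$.*

*(a) Restart-safe paths are finite, and the maximal ones end in semi-terminal states.*

*(b) If a semi-terminal state $M\Vert\Gamma\Vert\Lambda$ is reachable from the initial state, then $M$ is an answer set of $\mathcal P$.*

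*(c) Some restart-safe path goes from the initial state to Failstate if and only if $\mathcal P$ has no answer set.*

*Proof.* **(a)** No rule shrinks $\Gamma$, so no cycle contains a *Learn* edge.

We claim that every cycle contains a restart. Suppose that some cycle does not. Then none of its edges shrinks $\Lambda$, so it has no *Learn*$^t$ edge either. It also avoids *Failstate*, which no edge leaves.

Let $M$ be a shortest record on the cycle. An edge of the cycle leading to $M$ cannot lengthen the record. It is therefore a *Backtrack* edge, from some $A\,l^\Delta B$ to $M=A\,\overline l$. The cycle returns from $M$ to $A\,l^\Delta B$, which does not have $M$ as a prefix. By Proposition 1 it passes through $M^*=A^*$. But $A^*$ is *Failstate* or is shorter than $M$. This contradiction proves the claim.

If a path visits a state three times, the two cycles between these visits supply two restarts with no *Learn* edge between them. Thus a restart-safe path visits each of the finitely many states at most twice, and is finite. Appending a basic edge preserves restart-safety, so a maximal restart-safe path ends in a semi-terminal state.

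**(b)** The record $M$ is consistent, since neither *Fail* nor *Backtrack* applies. It is an interpretation, since *Decide* does not apply. It satisfies (a2), since *CP-Propagate* does not apply.

Suppose that $M$ fails (a1). Then $\Pi$ is not empty. As $\Pi\neq\{\bot\leftarrow\}$, it has an atom, so $M$ contains a literal $l$. By (2), $M^+$ is not an answer set of $\Pi[\mathcal C]\cup\Gamma\cup\Lambda$, and no other interpretation contains $M$. Hence $\mathcal P[\Gamma\cup\Lambda]$ vacuously asp-entails $\overline l$ with respect to $M$. Then *ASP-Propagate* applies, a contradiction.

**(c)** Left-to-right: Suppose that a path goes from the initial state to *Failstate*, and that $X$ is an answer set of $\mathcal P$. Let $M\Vert\Gamma\Vert\Lambda$ be the last state on the path whose record is contained in $X$. It exists because $\emptyset\subseteq X$. Consider the next edge.

- It is not *Fail* or *Backtrack*, because $M$ is consistent.
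- It is not *CP-Propagate*, because the constraints of $K_{\mathcal P,M}$ are among those of $K_{\mathcal P,X}$, which has a solution.
- It is not a learning edge or a restart, because the new record, $M$ or $\emptyset$, would be contained in $X$.
- It is not *ASP-Propagate*. Indeed, $X$ satisfies the entailed denials $\Gamma\cup\Lambda$, so by (2) $X^+$ is an answer set of $\Pi[\mathcal C]\cup\Gamma\cup\Lambda$. The new literal would therefore belong to $X$.

So the edge is *Decide*. It leads to a record $N=M\,l^\Delta$, and $\overline l\in X$ by the choice of $M$. The path continues from there to *Failstate*. By Proposition 1 it later has the record $\emptyset$ or the record $N^*=M\,\overline l$. Both are contained in $X$, contrary to the choice of $M$.

Right-to-left: From the initial state, apply basic rules for as long as possible. This path has no restarts, so it is restart-safe, and by (a) it is finite. Its last state is semi-terminal. If $\mathcal P$ has no answer set, then by (b) that state is *Failstate*. ∎

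Two remarks relate Theorem 1 to the printed statement.

**The excluded program.** If $\Pi=\{\bot\leftarrow\}$, there are no literals and no constraints. No basic rule applies to a state with the empty record, although $\mathcal P$ has no answer set. Thus (b) and (c) are false for this program. The original proof excludes it tacitly when it picks a literal of $M$. The exception disappears if denials are required to have nonempty bodies, as in Lierler and Truszczyński (2011).

**Restart-safety.** Our wording is the reading that agrees with the examples of Balduccini and Lierler. Taken literally, their definition also forbids the *Learn* edge to precede any later restart. This gives a smaller class of paths, which still contains the restart-free paths and is closed under appending basic edges. The proof therefore holds for either reading.

### 3.4 Integration Configurations of EZCSP

The black-box and grey-box configurations of EZCSP restart only directly after *Learn*, and the clear-box configuration never restarts. All their runs are thus restart-safe. By Theorem 1, for $\Pi\neq\{\bot\leftarrow\}$ these runs are finite, and any semi-terminal state that they reach gives a correct answer.

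Implementations also restrict propagation. The subgraph $\mathrm{EZSM}_{\mathcal P}$ differs from $\mathrm{EZ}_{\mathcal P}$ in keeping an *ASP-Propagate* edge from $M$ to $M\,l$ only in two cases, both referring to the rules of $\Pi[\mathcal C]\cup\Gamma\cup\Lambda$.

- *Unit Propagate:* some rule, read as a clause, contains $l$, and $M$ contains the complements of the other literals of this clause.
- *Unfounded:* $\overline l$ lies in a set $U$ of atoms that is *unfounded* on $M$. This means that for each rule (1) with head in $U$, either $M$ contains the complement of a body literal or $U$ meets $\{a_1,\dots,a_k\}$.

**Corollary 1** (cf. Balduccini and Lierler 2017, Theorem 4). *If $\bot\leftarrow$ is not a rule of $\Pi$, then (a)–(c) hold in $\mathrm{EZSM}_{\mathcal P}$.*

*Proof.* It suffices to show that the two graphs have the same semi-terminal states. Finiteness, part (b) and the left-to-right half of (c) then pass to the subgraph, and the other two assertions follow as before.

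So let *ASP-Propagate* be the only basic rule that applies to $M\Vert\Gamma\Vert\Lambda$ in $\mathrm{EZ}_{\mathcal P}$. As in (b), $M$ is an interpretation satisfying (a2). It fails (a1), since otherwise, as in (c) with $X=M$, every propagated literal would already be in $M$.

If $M$ violates a rule of $\Pi[\mathcal C]$, then *Unit Propagate* applies, because the clause of that rule is nonempty. Otherwise $M^+$ satisfies the reduct of $\Pi[\mathcal C]$, and so does some $Y\subsetneq M^+$. Put $U=M^+\setminus Y$. If a rule (1) has its head in $U$ and its body literals in $M$, then $Y$ satisfies $a_0\leftarrow a_1,\dots,a_k$, so one of $a_1,\dots,a_k$ lies in $U$. Hence $U$ is unfounded, and *Unfounded* applies. ∎

The last paragraph is the usual argument relating unfounded sets to minimality; see Lee (2005).

## 4 A Brief Account on Related Proofs

The closest earlier proof is that of Balduccini and Lierler (2017), and we know of no other proof of their theorem. Part (b), the assertion about maximal paths and the right-to-left half of (c) follow their reasoning, with (2) in place of their entailment propositions. Our proof differs in the two substantial parts: finiteness and the soundness of *Failstate*.

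For these parts they adapt the method of Nieuwenhuis et al. (2006), in the form given by Lierler (2011). That method cuts a record at its decisions and compares the lengths of the pieces lexicographically. Separately, it shows by induction that each literal follows from the program and the decisions up to it.

Other treatments of related calculi keep this division. Marić and Janičić (2011) work with invariants and well-founded relations. Weidenbach (2016) uses a particularly economical measure, with one digit for each position of the record. His calculus is formalized, with separate invariants, by Blanchette et al. (2016). Dijkstra and Ahrens (2026) use two measures and an inductively defined entailment predicate on records. For termination without learning or restarts, Weidenbach's measure is about as brief as our cycle argument. The saving over that route is that Proposition 1 also yields soundness, so no invariant has to be formulated or carried through *Backtrack*.

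Proposition 1 itself expresses a familiar property of depth-first search. Deriving the correctness of backtracking from the nodes that it must visit is the approach of Kondrak and van Beek (1997), who study constraint satisfaction algorithms. Bounding learning by the number of possible clauses is also standard. What we have not found elsewhere is the use of a single prefix property, through a shortest record and a last record, to prove both halves of such a theorem.

The order and the invariant do have an advantage: they extend to backjumping. Proposition 1 relies on *Backtrack* reversing the most recent decision, as it does in $\mathrm{EZ}_{\mathcal P}$.

## 5 Conclusions

A path in $\mathrm{EZ}_{\mathcal P}$ can abandon a prefix only by restarting or by passing through the exit of that prefix. A cycle without restarts is impossible, because it would have to pass through the exit of its shortest record. Failure in the presence of an answer set is impossible, because after its last departure from that answer set the path would have to agree with it again. Together with an inspection of semi-terminal states, these two observations prove the correctness theorem for abstract EZCSP for every program other than $\{\bot\leftarrow\}$.
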